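\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\norm}[1]{\left\| #1 \right\|_2}
\newcommand{\len}[1]{\left\| #1 \right\|_1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\bez}{\mathcal D}

\title[Condition number bounds by the pigeonhole principle]
{Condition number bounds for integer problems by the pigeonhole principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Malajovich bounded the condition number of a non-degenerate system of
polynomial equations with integer coefficients in terms of its dimension,
degree and bit-size. A short, self-contained proof is given here. It uses
the pigeonhole principle and Cauchy's bound for the roots of a polynomial
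in one variable, and needs neither heights nor elimination theory. The
bound is explicit, and it holds at each non-degenerate root whatever the
other roots may be.

The six companion inequalities of the same paper are derived by
elementary linear algebra.
\end{abstract}

\maketitle

\section{Introduction}

A numerical analyst measures the difficulty of a problem instance by its
dimension and its condition number. A complexity theorist measures it by
the number of bits in the input. To pass from the first measure to the
second, one has to know how badly conditioned an instance with integer
coefficients can be without being degenerate.

Malajovich~\cite{M} answered this question for
\begin{enumerate}
\item square linear systems,
\item least squares problems of full rank,
\item simple eigenvalues of a matrix,
\item roots of a polynomial in one variable,
\item roots of $n$ polynomials in $n$ variables.
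\end{enumerate}
He also estimated the ratios that govern the convergence of
\begin{enumerate}
\setcounter{enumi}{5}
\item the unshifted QR iteration,
\item the Graeffe iteration.
\end{enumerate}
Theorem~$k$ below corresponds to Theorem~$k$ of~\cite{M}.

\medskip
The main result is Theorem~\ref{th5}, on polynomial systems. Its proof
in~\cite{M} combines the theory of heights of algebraic numbers with a
theorem of Krick and Pardo~\cite{KP} on the height of isolated solutions.
That theorem carries most of the difficulty. Today it could be replaced by
the arithmetic B\'ezout inequality (\cite{KPS}; see
\cite[Proposition~2.6]{BS}), or by the arithmetic Perron theorem
\cite[Theorem~0.4]{DKS}. Both come from arithmetic intersection theory.
A more elementary route to estimates of this kind is to deform the system,
follow the root along the deformation, and bound the coefficients of a
resultant or of a characteristic polynomial in a quotient algebra
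(\cite{Canny, JP, EMT}).

None of this is needed. The point is to bound from below the value of the
Jacobian determinant $g$ at a non-degenerate root $z$ of
$f_1, \dots, f_n$, and this takes three steps.
\begin{itemize}
\item By the pigeonhole principle, there is a relation
$P(f_1, \dots, f_n, g) = 0$ with integer coefficients of controlled size.
\item The terms of lowest order in $f_1, \dots, f_n$ give a non-zero
integer polynomial in one variable that vanishes at $g(z)$.
\item By Cauchy's bound, $g(z)$ is not too small.
\end{itemize}
The whole argument is in Section~\ref{main}. From the rest of the paper it
uses only the two textbook inequalities \eqref{inverse} and
Proposition~\ref{cauchy}.

\medskip
The ingredients are old. The count of monomials behind the relation is the
one associated with Perron's theorem~\cite[Satz~57]{Perron}.
The closest earlier argument is that of Wooley~\cite{Wooley}, presented
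anew in~\cite{BSVX}. It uses such a relation, together with Hensel lifting,
to bound the \emph{number} of non-degenerate roots. The pigeonhole step is
the lemma of Thue and Siegel~\cite{Siegel}, which Strassen~\cite{Strassen}
used to find polynomial relations with small coefficients. Passing to a
coefficient of lowest order is the device of Canny~\cite{Canny}. What is
offered here is their combination into a short proof of the condition
number bound. As in~\cite{M}, the estimates are for the worst case and are
not meant for practical use.

\section{Statement of main results}

\begin{notation}
$\norm{\cdot}$ is the Euclidean norm of a vector or the associated operator
norm of a matrix, and $A^*$ is the conjugate transpose of $A$. In each
statement the input has integer entries or coefficients, and $H$ is the
maximum of $1$ and their absolute values.
\end{notation}

\subsection{Linear systems}

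Let $A$ be an $m \times n$ matrix of rank $n$, with singular values
$\sigma_1 \ge \dots \ge \sigma_n > 0$. Its condition number is
$\kappa(A) = \sigma_1/\sigma_n$.

\begin{theorem}\label{th1}
If $A$ is an invertible $n \times n$ integer matrix, then
$\kappa(A) \le n^{\frac n2+1} H^n$.
\end{theorem}

\subsection{Least squares}

Let $x$ minimize $\norm{Ax-b}$, and let $\theta$ be the angle between $b$
and the image of $A$, so that $\cos\theta = \norm{Ax}/\norm{b}$. Put
\[
\kappa_{\mathrm{LS}}(A,b) = \frac{2\kappa(A)}{\cos\theta}
+ \kappa(A)^2 \tan\theta .
\]

\begin{theorem}\label{th2}
Let $A$ be an $m \times n$ integer matrix of rank $n$, and let
$b \in \Z^m$ satisfy $A^*b \ne 0$. Then
\[
\kappa_{\mathrm{LS}}(A,b) \le 3 n^{\frac n2+1} m^{n+\frac12} H^{2n+1}.
\]
\end{theorem}

\subsection{Simple eigenvalues}

Let $\lambda$ be a simple eigenvalue of $A$, with right and left
eigenvectors $x$ and $y$ of norm $1$. Put
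$\kappa_{\mathrm{NSE}}(A,\lambda) = 1/|y^*x|$.

\begin{theorem}\label{th3}
If $\lambda$ is a simple eigenvalue of an $n \times n$ integer matrix $A$,
then
\[
\kappa_{\mathrm{NSE}}(A,\lambda) \le (2nH)^{n^2-n}
\le n^{3n} 2^{2n} \left(2\sqrt n\, H\right)^{2n^3-2n}.
\]
\end{theorem}

\subsection{Univariate polynomials}

For a polynomial $f$ of degree $d$, put
\[
\mu(f) = \max_{f(\zeta)=0}
\frac{\norm{(1,\zeta,\dots,\zeta^d)}}{|f'(\zeta)|}.
\]

\begin{theorem}\label{th4}
If $f \in \Z[x]$ has degree $d \ge 2$ and no multiple root, then
\[
\mu(f) \le (2d^2H)^{2d-1} \le 2^{2d^2-2} d^{2d} H^{2d^2}.
\]
\end{theorem}

The right-hand side is the bound of~\cite{M}. For $d=1$ it reads
$\mu(f) \le H^2$. Since then $\mu(f) \le \sqrt{1+H^2}$, this is true for
$H \ge 2$. It is also true for $f = \pm x$. It fails for the remaining
polynomials $\pm x \pm 1$, which have $\mu(f) = \sqrt2$.

\subsection{Systems of polynomials}

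Let $f = (f_1, \dots, f_n)$ be polynomials in $x_1, \dots, x_n$, of degrees
$d_1, \dots, d_n \ge 1$. Let $F = (F_1, \dots, F_n)$ be their
homogenizations, in the variables $x_0, \dots, x_n$. The norm of $F$ is the
unitarily invariant one:
\[
\norm{F}^2 = \sum_{i=1}^n \ \sum_{|\alpha| = d_i}
\frac{\alpha_0! \cdots \alpha_n!}{d_i!}\, |F_{i\alpha}|^2 ,
\]
where $F_{i\alpha}$ is the coefficient of $x^\alpha$ in $F_i$.

A root $\zeta \in \C^{n+1} \setminus \{0\}$ of $F$ is
\emph{non-degenerate} if the restriction $L$ of $\mathrm DF(\zeta)$ to
$\zeta^\perp$ is invertible. In that case
\[
\mu(F,\zeta) = \norm{F}\,
\norm{L^{-1} \operatorname{diag}\left(\norm{\zeta}^{d_1-1}, \dots,
\norm{\zeta}^{d_n-1}\right)},
\]
and otherwise $\mu(F,\zeta) = \infty$ (see \cite[Chapter~12]{BCSS}). This
number is unchanged when $\zeta$ is scaled or the variables are permuted.
Finally, $\mu(f)$ is the supremum of $\mu(F,\zeta)$ over all the roots,
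including those at infinity.

\begin{theorem}\label{th5}
Let $f$ have integer coefficients, $S$ of which are non-zero. Put
$D = \max d_i$, $s = d_1 + \dots + d_n$ and $\bez = d_1 \cdots d_n$. Then
every non-degenerate root $\zeta$ of $F$ satisfies
\begin{equation}\label{bezout}
\mu(F,\zeta) \le (4SH)^{3(n+1)s\bez}.
\end{equation}
Consequently, if $D \ge 2$,
\begin{equation}\label{original}
\mu(F,\zeta) \le \bigl((n+1)SH\bigr)^{D^{6n}}.
\end{equation}
The same bounds hold for $\mu(f)$ whenever it is finite.
\end{theorem}

Inequality \eqref{original} is the theorem of~\cite{M}, with the value $6$
for its unspecified universal constant. The other roots of $F$ may be
degenerate, and need not be isolated.

The condition $D \ge 2$ is tacit in~\cite{M} and cannot be dropped. The
system $(x_1,\ x_2 - Hx_1)$ has $\mu \ge H^2$, while \eqref{original} would
give $9H$. For linear systems \eqref{bezout} still holds, and so does
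\eqref{original} with $2$ in place of $D$.

\subsection{Ratios of eigenvalues}

\begin{theorem}\label{th6}
If $\lambda$ and $\lambda'$ are distinct non-zero eigenvalues of an
$n \times n$ integer matrix, then
\[
(2nH)^{-n^2} \le \left| \frac{\lambda}{\lambda'} - 1 \right| \le (2nH)^n .
\]
\end{theorem}

Hence a relative gap $\nu = |\lambda/\lambda' - 1|$ and its inverse are
both at least $8^{-n}(4n)^{-n^2}H^{-2n^2}$. The inequality for $\nu^{-1}$
is the one printed in~\cite{M}. The inequality for $\nu$ is the one that
controls the QR iteration.

\subsection{Ratios of roots}

\begin{theorem}\label{th7}
If $f \in \Z[x]$ has degree $d$, and $\zeta$, $\zeta'$ are roots of $f$
with $|\zeta| > |\zeta'| > 0$, then
\[
(8H^4)^{-d^4} \le \frac{|\zeta|}{|\zeta'|} - 1 < 4H^2 .
\]
\end{theorem}

For $\nu = |\zeta|/|\zeta'| - 1$, the upper bound gives the inequality
$\nu^{-1} > (8H)^{-2d}$ printed in~\cite{M}. To count Graeffe steps one
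needs instead a lower bound on $\nu$. The one above gives a polynomial
number of steps. I do not claim a lower bound with exponent $2d$, which the
step count quoted in~\cite{M} would require; see~\cite{BDFPS} for that
problem.

\section{Background material}

The following facts are classical. An $N \times N$ matrix $A$ satisfies
$\norm{A} \le N \max |A_{ij}|$. If it is invertible, then
\begin{equation}\label{inverse}
\norm{A^{-1}} \le \frac{\norm{A}^{N-1}}{|\det A|},
\end{equation}
because $|\det A|$ is the product of the singular values.

\begin{proposition}[Cauchy]\label{cauchy}
Let $u \ne 0$ be a root of a non-zero integer polynomial whose coefficients
are at most $B$ in absolute value. Then $(B+1)^{-1} \le |u| \le B+1$.
\end{proposition}

\begin{proof}
After dividing by a power of the variable, the constant term is a non-zero
integer. If $|u| < 1$, it follows that $1 \le B|u|/(1-|u|)$, which is the
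lower bound. For the upper bound, reverse the order of the coefficients.
\end{proof}

The next fact is needed only for Theorems~\ref{th3}, \ref{th6}
and~\ref{th7}.

\begin{proposition}\label{eigen}
Suppose that all the eigenvalues of an $N \times N$ integer matrix $A$ have
modulus at most $r$, where $r \ge 1$. Then each non-zero eigenvalue has
modulus at least $r^{1-N}$, and distinct eigenvalues are at distance at
least $(2r)^{1-N^2}$.
\end{proposition}

\begin{proof}
The product of the non-zero eigenvalues is, up to sign, a coefficient of
the characteristic polynomial. So it is a non-zero integer, which gives the
first claim. Apply that claim to $A \otimes I - I \otimes A$, whose
eigenvalues are the differences of those of $A$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{th1}}

The following estimate is essentially that of Guggenheimer, Edelman and
Johnson~\cite{GEJ}.

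\begin{lemma}\label{amgm}
Let $A$ be an $m \times n$ integer matrix of rank $n$, and let
$\Delta = \sigma_1 \cdots \sigma_n$. Then $\Delta \ge 1$ and
$\kappa(A)\Delta \le \min(n,2)\,(mH^2)^{n/2}$.
\end{lemma}

\begin{proof}
The number $\Delta^2 = \det A^*A$ is a positive integer, and
$\sum \sigma_i^2 = \sum A_{ij}^2 \le mnH^2$. This settles the case $n=1$.
For $n \ge 2$, the $n$ numbers
$\sigma_1^2/2,\ \sigma_1^2/2,\ \sigma_2^2, \dots, \sigma_{n-1}^2$ have
product $(\kappa(A)\Delta)^2/4$ and arithmetic mean at most $mH^2$. Apply
the inequality of the means.
\end{proof}

Theorem~\ref{th1} follows by taking $m=n$. \qed

\subsection{Proof of Theorem~\ref{th2}}

Let $c = A^*b$, a non-zero integer vector. The normal equations give
$\norm{Ax}^2 = c^*(A^*A)^{-1}c$. The matrix $\Delta^2 (A^*A)^{-1}$ is
integral and positive definite, so $\norm{Ax} \ge 1/\Delta$. Thus
$1/\cos\theta \le \sqrt m\, H\Delta$, and
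\[
\kappa_{\mathrm{LS}}(A,b) \le \frac{3\kappa(A)^2}{\cos\theta}
\le 3\sqrt m\, H \bigl(\kappa(A)\Delta\bigr)^2 .
\]
Now use Lemma~\ref{amgm} and $\min(n,2)^2 \le n^{\frac n2+1}$. \qed

\subsection{Proof of Theorem~\ref{th3}}

We use the adjugate formula for the condition number
(compare~\cite{Smith}). Write $p(t) = \det(tI-A) = (t-\lambda)q(t)$. By the
Cayley--Hamilton theorem,
$(A-\lambda I)q(A) = q(A)(A-\lambda I) = 0$. Since $\lambda$ is simple,
$q(A) = c\,xy^*$ for a scalar $c$. Applying this to $x$ gives
$c\,y^*x = q(\lambda) = p'(\lambda) \ne 0$. Hence
\[
\kappa_{\mathrm{NSE}}(A,\lambda) = \frac{\norm{q(A)}}{|p'(\lambda)|}.
\]
Let $\lambda_1, \dots, \lambda_n$ be the eigenvalues of $A$, and let
$r = 2nH \ge 2\norm{A}$. The matrix $q(A)$ is a product of $n-1$ factors
$A - \lambda_j I$, so its norm is at most $r^{n-1}$. The integer matrix
$p'(A)$ has the eigenvalues
$p'(\lambda_j) = \prod_{k \ne j}(\lambda_j - \lambda_k)$, of modulus at most
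$r^{n-1}$. Proposition~\ref{eigen} gives $|p'(\lambda)| \ge r^{-(n-1)^2}$,
so the quotient is at most $r^{n^2-n}$. The second inequality of the
theorem follows from $r \le (2\sqrt n\,H)^2$. \qed

\subsection{Proof of Theorem~\ref{th4}}

Let $A$ be the Sylvester matrix of $f$ and $f'$. Its rows are the
coefficient vectors of $f, xf, \dots, x^{d-2}f$ and of
$f', xf', \dots, x^{d-1}f'$. Since $f$ and $f'$ are coprime, it is an
invertible integer matrix of order $2d-1$, and its entries are bounded by
$dH$. By \eqref{inverse}, $\norm{A^{-1}} \le (2d^2H)^{2d-2}$.

Let $\zeta$ be a root and $t = \max(1,|\zeta|)$. By
Proposition~\ref{cauchy}, $t \le 2H$. The matrix $A$ maps
$(1, \zeta, \dots, \zeta^{2d-2})$ to
$f'(\zeta)(0, \dots, 0, 1, \zeta, \dots, \zeta^{d-1})$. Therefore
$t^{2d-2} \le \norm{A^{-1}} |f'(\zeta)| \sqrt d\; t^{d-1}$, and
\[
\frac{\norm{(1,\zeta,\dots,\zeta^d)}}{|f'(\zeta)|}
\le \sqrt{d(d+1)}\; t \norm{A^{-1}}
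\le 4dH \norm{A^{-1}} \le (2d^2H)^{2d-1}.
\]
The second inequality of the theorem follows from
$d^{2d-2} \le 2^{2(d-1)^2}$ and $2d-1+2(d-1)^2 \le 2d^2-2$. \qed

\subsection{Proof of Theorem~\ref{th5}}\label{main}

For a polynomial $g$, let $\len{g}$ be the sum of the absolute values of
its coefficients. Note that $\len{gh} \le \len{g}\len{h}$. We write
$\N = \{0,1,2,\dots\}$.

\begin{lemma}\label{key}
Let $g_1, \dots, g_{n+1} \in \Z[x_1, \dots, x_n]$, and let
$R, d_1, \dots, d_{n+1}$ be positive integers such that $\deg g_i \le d_i$
and $\len{g_i} \le R^{d_i}$. Let $z \in \C^n$ be a common zero of
$g_1, \dots, g_n$ at which their Jacobian matrix $J$ is invertible. If
$g_{n+1}(z) \ne 0$, then
\[
|g_{n+1}(z)| \ge (2R)^{-T}, \qquad
\text{where } T = 2(n+1)\, d_1 \cdots d_{n+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a relation with small coefficients.}
Put $K = T-n-1$. Let $E$ be the set of $\alpha \in \N^{n+1}$ with
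$\sum d_i\alpha_i \le K$, and let $N$ be its cardinality. For
$\alpha \in E$, the polynomial $g^\alpha = \prod g_i^{\alpha_i}$ has degree
at most $K$, and $\len{g^\alpha} \le R^K$. The number of monomials of degree
at most $K$ in $n$ variables is $m = \binom{T-1}{n}$.

There are $\binom{T}{n+1}$ vectors $\beta \in \N^{n+1}$ with
$\sum \beta_i \le K$. They include $E$, so $N < 2^T$. The map
$\beta \mapsto (\lfloor \beta_i/d_i \rfloor)_i$ sends them into $E$ and is
at most $d_1 \cdots d_{n+1}$ to one. Hence
\[
N \ge \frac{1}{d_1 \cdots d_{n+1}} \binom{T}{n+1}
= \frac{T\,m}{(n+1)\, d_1 \cdots d_{n+1}} = 2m .
\]

Let $B = NR^K$, so that $B+1 \le (2R)^T$. Consider the $(B+1)^N$ sums
$\sum_{\alpha \in E} c_\alpha g^\alpha$ with
$c_\alpha \in \{0, 1, \dots, B\}$. As the $c_\alpha$ vary, each of the $m$
coefficients of the sum is an integer confined to an interval of length
$B \cdot NR^K = B^2$. Since
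\[
(B^2+1)^m < (B+1)^{2m} \le (B+1)^N,
\]
two of the sums are equal. Subtracting them gives a non-zero polynomial
$P \in \Z[y_1, \dots, y_n, t]$, with coefficients at most $B$ in absolute
value, such that
\begin{equation}\label{relation}
P(g_1, \dots, g_n, g_{n+1}) = 0 \quad \text{in } \Z[x_1, \dots, x_n].
\end{equation}

\emph{Step 2: the terms of lowest order.}
Write $P = \sum_{\gamma \in \N^n} y^\gamma P_\gamma(t)$, and let $k$ be the
least value of $|\gamma| = \sum \gamma_i$ for which $P_\gamma \ne 0$. Fix
$y \in \C^n$ and evaluate \eqref{relation} at
$x = z + \varepsilon J^{-1}y$. There
$g_i(x) = \varepsilon y_i + O(\varepsilon^2)$ for $i \le n$. Dividing by
$\varepsilon^k$ and letting $\varepsilon \to 0$, we get
\[
\sum_{|\gamma| = k} y^\gamma\, P_\gamma\bigl(g_{n+1}(z)\bigr) = 0 .
\]
As $y$ is arbitrary, $g_{n+1}(z)$ is a root of every $P_\gamma$ with
$|\gamma| = k$.

\emph{Step 3: Cauchy's bound.}
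One of these $P_\gamma$ is non-zero, and its coefficients are integers
bounded by $B$. By Proposition~\ref{cauchy},
$|g_{n+1}(z)| \ge (B+1)^{-1} \ge (2R)^{-T}$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th5}]
Permute the variables and scale $\zeta$ so that $\zeta = (1,z)$ with all
$|z_j| \le 1$. Let $g_i = F_i(1, x_1, \dots, x_n)$ for $i \le n$, and let
$J$ be the Jacobian matrix of $g_1, \dots, g_n$ at $z$.

Let $\pi$ be the orthogonal projection onto $\zeta^\perp$. Euler's identity
gives $\mathrm DF(\zeta)\zeta = 0$, so that
\[
Jv = \mathrm DF(\zeta)(0,v) = L\,\pi(0,v) \qquad (v \in \C^n).
\]
The map $v \mapsto \pi(0,v)$ is injective, because $\zeta_0 \ne 0$, and it
has norm at most $1$. Hence $J$ is invertible and
$\norm{L^{-1}} \le \norm{J^{-1}}$.

Put $M = SH$. Then
\[
\norm{F} \le \sum_{i=1}^n \len{g_i} \le M, \qquad
\sum_{j=1}^n \len{\partial_j g_i} \le d_i \len{g_i}.
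\]
Since all $|z_j| \le 1$, we get $\norm{J} \le \sum |J_{ij}| \le DM$.
Moreover, the integer polynomial $g_{n+1} = \det(\partial_j g_i)$ has degree
at most $s$, and
\[
\len{g_{n+1}} \le \prod_{i=1}^n \sum_{j=1}^n \len{\partial_j g_i}
\le \prod_{i=1}^n (d_i M) \le (2M)^s .
\]
Lemma~\ref{key}, with $R = 2M$ and $d_{n+1} = s$, now gives
\[
|\det J| \ge (4M)^{-2(n+1)s\bez}.
\]
By \eqref{inverse} and $1 \le \norm{\zeta}^2 \le n+1$,
\[
\mu(F,\zeta) \le
\frac{M\, (n+1)^{(D-1)/2}\, (DM)^{n-1}}{|\det J|}
\le (4M)^{nD + 2(n+1)s\bez},
\]
where we used $n+1 \le 2^n$ and $D \le 2^D$. As $D \le s$, this
proves~\eqref{bezout}.

Finally, $4M \le ((n+1)M)^2$, and for $D \ge 2$,
\[
6(n+1)s\bez \le 6n(n+1)D^{n+1}
\le D^3\, D^{n-1}\, D^{n}\, D^{n+1} \le D^{6n}.
\]
This proves~\eqref{original}. The last computation is valid for any number
$D \ge \max(2, d_1, \dots, d_n)$, which covers the linear case as stated.
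\end{proof}

\subsection{Proof of Theorem~\ref{th6}}

All the eigenvalues have modulus at most $nH$. By
Proposition~\ref{eigen},
\[
(2nH)^{1-n^2} \le |\lambda - \lambda'| \le 2nH, \qquad
(nH)^{1-n} \le |\lambda'| \le nH .
\]
Dividing gives both inequalities. \qed

\subsection{Proof of Theorem~\ref{th7}}

By Proposition~\ref{cauchy}, the non-zero roots of $f$ have moduli between
$1/(2H)$ and $2H$. This gives the upper bound.

Let $f_d$ be the leading coefficient of $f$, and let $C$ be $f_d$ times the
companion matrix of $f/f_d$. It is an integer matrix whose eigenvalues are
$f_d$ times the roots of $f$, so they have modulus at most $2H^2$. Put
$a = |f_d\zeta|$ and $b = |f_d\zeta'|$. Since $\bar\zeta$ and
$\overline{\zeta'}$ are also roots, $a^2$ and $b^2$ are eigenvalues of
$C \otimes C$. Proposition~\ref{eigen}, with $N = d^2$ and $r = 4H^4$, gives
\[
\frac ab - 1 = \frac{a^2-b^2}{b(a+b)}
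\ge \frac{(8H^4)^{1-d^4}}{8H^4} = (8H^4)^{-d^4}. \qed
\]

\section{Further comments}

Two features keep the proof of Theorem~\ref{th5} short. First, the relation
\eqref{relation} need not be minimal. Allowing twice as many unknowns as
equations is what lets the pigeonhole principle find small coefficients.
Cramer's rule would multiply the bound on their bit-size by about $m$,
which is too much. Second, the relation is examined only near one root. So
the other components of the zero set, and the behavior at infinity, never
enter the argument.

\medskip
The last section of~\cite{M} suggests that $D^n$ might be replaced by the
B\'ezout number $\bez$ in the measure of the input size.
Inequality~\eqref{bezout} confirms this: since $s \le n\bez$, it bounds
$\log \mu$ by a polynomial in $n$, $\bez$ and $\log(SH)$. A bound of this
kind can also be drawn from the arithmetic B\'ezout inequality, and the
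novelty claimed here lies only in the proof.

\begin{thebibliography}{99}

\bibitem{BSVX}
M. Bafna, M. Sudan, S. Velusamy and D. Xiang,
\emph{Elementary analysis of isolated zeroes of a polynomial system},
arXiv:2102.00602.

\bibitem{BS}
Yu. F. Bilu and M. Strambi,
\emph{Quantitative Riemann existence theorem over a number field},
arXiv:0809.0345.

\bibitem{BCSS}
L. Blum, F. Cucker, M. Shub and S. Smale,
\emph{Complexity and Real Computation}, Springer, 1998.

\bibitem{BDFPS}
Y. Bugeaud, A. Dujella, W. Fang, T. Pejkovi\'c and B. Salvy,
\emph{Absolute root separation}, arXiv:1907.01232.

\bibitem{Canny}
J. Canny, \emph{Generalised characteristic polynomials},
J. Symbolic Comput. 9 (1990), 241--250.

\bibitem{DKS}
C. D'Andrea, T. Krick and M. Sombra,
\emph{Heights of varieties in multiprojective spaces and arithmetic
Nullstellens\"atze}, arXiv:1103.4561.

\bibitem{EMT}
I. Z. Emiris, B. Mourrain and E. P. Tsigaridas,
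\emph{The DMM bound: multivariate (aggregate) separation bounds},
arXiv:1005.5610.

\bibitem{GEJ}
H. W. Guggenheimer, A. S. Edelman and C. R. Johnson,
\emph{A simple estimate of the condition number of a linear system},
College Math. J. 26 (1995), 2--5.

\bibitem{JP}
G. Jeronimo and D. Perrucci,
\emph{On the minimum of a positive polynomial over the standard simplex},
arXiv:0906.4377.

\bibitem{KP}
T. Krick and L. M. Pardo,
\emph{A computational method for diophantine approximation},
in: Algorithms in Algebraic Geometry and Applications,
Progr. Math. 143, Birkh\"auser, 1996, 193--253.

\bibitem{KPS}
T. Krick, L. M. Pardo and M. Sombra,
\emph{Sharp estimates for the arithmetic Nullstellensatz},
Duke Math. J. 109 (2001), 521--598.

\bibitem{M}
G. Malajovich,
\emph{Condition number bounds for problems with integer coefficients},
arXiv:math/9904128 (text dated February 12, 1999).

\bibitem{Perron}
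O. Perron, \emph{Algebra I: Die Grundlagen}, de Gruyter, 1927.

\bibitem{Siegel}
C. L. Siegel, \emph{\"Uber einige Anwendungen diophantischer
Approximationen}, Abh. Preuss. Akad. Wiss., Phys.-Math. Kl. (1929), no.~1.

\bibitem{Smith}
R. A. Smith, \emph{The condition numbers of the matrix eigenvalue problem},
Numer. Math. 10 (1967), 232--240.

\bibitem{Strassen}
V. Strassen, \emph{Polynomials with rational coefficients which are hard to
compute}, SIAM J. Comput. 3 (1974), 128--149.

\bibitem{Wooley}
T. D. Wooley, \emph{A note on simultaneous congruences},
J. Number Theory 58 (1996), 288--297.

\end{thebibliography}

\end{document}
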